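# Spatial Adaptive Estimation in Several Variables and the Kakeya Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider restoring a function of $d$ variables as accurately as an oracle which chooses, at every point, the best convex window of any size, shape and orientation. For $d\ge2$ no single number can have this property, so we allow a short list of numbers, or a confidence set of small length. We show that 1) for local constant fitting, lists of mean length $n^{o(1)}$ achieve the ideal accuracy if and only if the Kakeya conjecture, in its Minkowski form, holds in $\mathbf R^d$, and the same is true of confidence sets; 2) consequently, by the theorem of Wang and Zahl, ideal spatial adaptation in this sense is possible in three variables; 3) for fitting of order $m$ it suffices that the conjecture hold in $\mathbf R^{d+m}$; 4) in two variables adaptation is possible for every order, although Besicovitch sets force a price which grows with $n$. No smoothness of the function is assumed.

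## 1 Introduction

Let a *signal*, that is, a Borel function $f:Q\to[-1,1]$ on the cube $Q=[0,1]^d$, be observed in Gaussian white noise:
$$dY(x)=f(x)\,dx+n^{-1/2}dW(x).$$
Here $n\ge3$ is a real parameter playing the role of the sample size, and we put $\sigma^2=n^{-1}\ln n$. Fix an *order* $m\ge0$, and let $\mathcal P_m$ be the space of polynomials of degree at most $m$. A *window* for $x\in Q$ is any convex body $K$ with $x\in K\subset Q$. Set
$$\|\varphi\|_K=\Big(\frac1{|K|}\int_K\varphi^2\Big)^{1/2},\qquad \omega_f(x,K)=\inf\{\|f-p\|_K:\ p\in\mathcal P_m,\ p(x)=f(x)\}.$$
The least squares polynomial on $K$ recovers $f(x)$ with bias $O(\omega_f(x,K))$ and standard deviation $O((n|K|)^{-1/2})$. The accuracy of the best window, with the usual logarithmic allowance, is therefore the *ideal risk*
$$\rho_f(x)=\inf_K\ \max\{\omega_f(x,K),\ \sigma|K|^{-1/2}\}.$$
Note that $\sigma\le\rho_f(x)\le2$.

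For $d=1$, Goldenshluger and Nemirovski [9], following the scheme of Lepskii [14], attained such a benchmark within a constant factor at all points at once. (Their observations are on a grid, their windows are centered at $x$, and their bias is measured in the uniform norm.) This is *spatial adaptivity*: a good window helps, whatever the signal does outside it. They proposed an extension to several variables, which is carried out for cubic windows in [16].

Cubes, however, cannot follow edges, fibres or moving objects, and windows of variable shape are widely used in image processing [10, 18]. The general selection rules for anisotropic kernels [8, 13, 15] give optimal or nearly optimal rates over many smoothness classes. Their oracle inequalities involve a majorant of the bias which also depends on auxiliary smoothings of $f$, and they do not give the local benchmark $\rho_f$.

In fact no ordinary estimate attains $\rho_f$ at every point. Let $K_i=\{x\in Q:|x_i-\frac12|\le n^{-1/2}\}$, $i=1,2$. The indicators of $K_1$ and of $K_1\setminus K_2$ are at $L_2$-distance $2n^{-1/2}$, so they cannot be told apart reliably. They differ by 1 at the center of $Q$, where both have ideal risk at most $n^{-1/4}\sqrt{\ln n}$. Thus the data may leave several values of $f(x)$ possible. The question is how many. As in list-decodable learning [2], we allow several answers.

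Write $x=(s,a)$ with $a\in[0,1]^{d-1}$. We call a section $s=\mathrm{const}$ a *frame* and denote by $\langle\varphi\rangle_s=\int\varphi(s,a)\,da$ the mean over it. If $s$ is time, estimation on the frame $s=1$ means restoring the present image from its noisy past. This is the counterpart of the forward estimates of [9].

**Definition 1** *A list estimate assigns to each $x$ a finite set $\mathcal L(x)\subset\mathbf R$, measurably in $x$ and the observations. The index $\pi_{d,m}(n)$ is the infimum of those $\pi$ for which some list estimate satisfies, for all signals $f$ and all $x$ and $s$,*
$$P_f\{\operatorname{dist}(f(x),\mathcal L(x))>\pi\rho_f(x)\}\le1/n,\qquad \mathcal E_f\langle\#\mathcal L\rangle_s\le\pi .$$
*The index $\mu_{d,m}(n)$ is the infimum of those $\mu$ for which, for every $\varepsilon>0$, there are confidence sets $\mathcal C(x)\subset\mathbf R$ satisfying, for all $f$, $x$ and $s$,*
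$$P_f\{f(x)\notin\mathcal C(x)\}\le1/n\ \text{ whenever }\rho_f(x)\le\varepsilon,\qquad \mathcal E_f\langle|\mathcal C|\rangle_s\le\mu\varepsilon .$$

Surrounding the entries of a list by intervals of radius $\pi\varepsilon$ gives
$$\mu_{d,m}(n)\le2\pi_{d,m}(n)^2.\tag{1}$$
The obvious lists, such as a net of $[-1,1]$ or the estimates from a net of windows, have length polynomial in $n$. We say that *ideal spatial adaptation is possible* if $\pi_{d,m}(n)=n^{o(1)}$.

A *Besicovitch set* in $\mathbf R^D$ is a set containing a unit segment in every direction. Let $X^\delta$ denote the open $\delta$-neighborhood of $X$, and put
$$\nu_D(\delta)=\inf\{|B^\delta|:\ B\subset\mathbf R^D\text{ is a Besicovitch set}\}.$$
The Kakeya conjecture in its Minkowski form is the statement

$\mathbf K_D$. $\quad\nu_D(\delta)=\delta^{o(1)}$ as $\delta\to0$.

It is classical for $D=2$ and was proved for $D=3$ by Wang and Zahl [22]. A proof for $D=4$ is given in the preprint [17].

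Our goal is to prove that, for all $d\ge2$, $m\ge0$ and large $n$,
$$c\,\nu_d\big(n^{-1/(2d)}\big)^{-1/(4d+8)}\ \le\ \pi_{d,m}(n)\ \le\ C(\ln n)^4\,\nu_{d+m}\big(n^{-m-1}\big)^{-3/2}.\tag{2}$$
In particular, *ideal spatial adaptation of order zero is possible in dimension $d$ exactly when $\mathbf K_d$ is true*. In the plane we also prove that it is possible for every order.

Several of our tools are borrowed. The pilot estimate is a continuous-time form of aggregation of sleeping experts [7]. This method is known to give guarantees on many overlapping regions at once [3, 19, 21]. The projective map relating Kakeya and Nikodym problems appears in [12, 20], and the product argument of Remark 1 in [12]. Filling in missing directions by random copies of a set is a standard device (cf. [1]). Lemma 1 is a relative of the tube doubling problem discussed in [22, §1.6].

Section 2 outlines the argument. Section 3 constructs the estimate and proves its accuracy. Section 4 bounds the length of the lists, and Section 5 treats arbitrary orders in the plane. Section 6 contains the lower bound and the equivalence theorem, and Section 7 some final remarks.

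Below, $d\ge2$, and $C,c$ are positive constants depending only on $d$ and $m$ unless stated otherwise. For $X\subset\mathbf R^D$, the volume $|X^\delta|$ is comparable to $\delta^D$ times the number of $\delta$-balls needed to cover $X$. Hence it grows by at most a constant factor when $\delta$ is multiplied by a constant or $X$ is replaced by a Lipschitz image.

## 2 The idea

The rule of [9] works because the windows for a point are nested, so that any two good windows give compatible answers. In several variables two large windows for $x$ may have almost nothing in common. We therefore count the incompatible answers.

Let $m=0$ and fix an accuracy $\varepsilon$. Suppose we have one function $\hat g$ which is close to a constant $y$ on most of every large window where $f$ is close to $y$. Call $y\in\varepsilon\mathbf Z$ a candidate at $x$ if some large window for $x$ lies mostly in $E_y=\{\hat g\approx y\}$. If $\rho_f(x)<\varepsilon$, the rounded value of $f(x)$ is a candidate.

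Let $H_y$ be the set of points of a given frame at which $y$ is a candidate. From each point of $H_y$ there starts a segment lying mostly in $E_y$. A projective map sending the frame to infinity turns starting points into directions. The Kakeya conjecture then gives $|H_y|\le n^{o(1)}|E_y|$. The sets $E_y$ are level sets of one function, so they overlap little. Thus the mean number of candidates, $\sum_y|H_y|$, is $n^{o(1)}$.

The argument can be reversed. Very small Besicovitch sets yield many nearly disjoint sets, each of which almost contains a window for most points in the middle of a frame. If $f$ takes different values on these sets, none of the values can be excluded at those points.

It remains to construct $\hat g$, and to deal with the fact that for $m\ge1$ level sets must be replaced by graphs of polynomials.

## 3 The estimate

### 3.1 Construction

**Dictionary.** Put $h=1/\lceil n^{m+1}\rceil$ and divide $Q$ into half-open cubes of side $h$, the *pixels*. Let $V\subset L_2(Q)$ be the space of functions constant on pixels, with the inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$ of $L_2(Q)$. Let $[p]$ denote the truncation of $p$ to $[-1,1]$.

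Consider a simplex $S\subset Q$ and a polynomial $p\in\mathcal P_m$ with
$$|S|\ge1/n,\qquad\|p\|_S\le2.\tag{3}$$
Then $S$ contains a ball of radius $c/n$, and $\max_S|p|\le C$ by affine invariance. So the coefficients of $p$ are at most $Cn^m$ in absolute value. Round these coefficients, and the coordinates of the vertices of $S$, to multiples of $h$. Let $A$ be the union of the pixels within distance $\sqrt d\,h$ of the convex hull of the rounded vertices. Let $\phi\in V$ be the truncated rounded polynomial, evaluated at the centers of the pixels. Then
$$|S\setminus A|=0,\qquad|A\setminus S|\le C/n,\qquad|\phi-[p]|\le C/n.\tag{4}$$
Only polynomially many pairs $(A,\phi)$ arise. We add the pair $(Q,0)$ and enumerate the result as $(A_i,\phi_i)$, $i=1,\dots,N$, where $\ln N\le C\ln n$.

**Pilot estimate.** For positive weights $w=(w_1,\dots,w_N)$ define elements of $V$ by
$$g=\frac{\sum_iw_i\phi_i1_{A_i}}{\sum_iw_i1_{A_i}},\qquad\psi_i=(\phi_i-g)1_{A_i}.$$
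Then $|g|\le1$ and $\sum_iw_i\psi_i=0$.

Let $Y^V$ and $f^V$ be the projections of the observation and of the signal onto $V$. Let $B_t$ be an independent standard Brownian bridge in $V$. The process $Y_t=tY^V+n^{-1/2}B_t$, $0\le t\le1$, satisfies $dY_t=f^Vdt+n^{-1/2}dW_t$, where $W_t$ is a standard Brownian motion in $V$. Let the weights evolve by
$$d\ln w_i=n(\psi_i,\,dY_t-g\,dt)-\tfrac n2\|\psi_i\|^2dt,\qquad w_i(0)=1/N.\tag{5}$$
The coefficients are bounded Lipschitz functions of $(\ln w_i)_i$, so (5) has a unique strong solution. The laws of $(Y_t)$ for different $f$ are equivalent, so the solution is the same functional of the path for all $f$. The *pilot estimate* is
$$\hat g=\mathcal E\Big[\int_0^1g\,dt\ \Big|\ Y\Big],$$
the expectation being over the bridge. We have $\hat g\in V$ and $|\hat g|\le1$.

**Lists.** Put $c_0=d^{-d}/(d+1)$. A *level* is a number $\varepsilon\in(\sigma,4]$ which is an integer power of 2. There are at most $C\ln n$ levels, and all of them exceed $h$.

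**Definition 2** *Let $\kappa>0$ and let $\varepsilon$ be a level. A number $y\in\varepsilon\mathbf Z$ is $\varepsilon$-good at $x$ if there are a simplex $S\subset Q$ with a vertex at $x$ and a polynomial $p\in\mathcal P_m$ such that*
$$|S|>c_0\sigma^2/\varepsilon^2,\qquad p(x)=y,\qquad\|\hat g-p\|_S<\kappa\varepsilon.$$

The *adaptive list* $\mathcal L(x)$ consists of the numbers which are $\varepsilon$-good at $x$ for some level $\varepsilon$. Good numbers are bounded, so the list is finite. For fixed $y$ and $\varepsilon$ the condition is open in $(x,\hat g)$, which gives measurability.

### 3.2 Accuracy

**Theorem 1** *There is $\kappa=\kappa(d,m)$ such that for every signal $f$, with probability at least $1-1/n$,*
$$\operatorname{dist}(f(x),\mathcal L(x))\le\rho_f(x)\qquad\text{for all }x\in Q.$$

**Proof** $1^0$. By Itô's formula, $dw_i=nw_i(\psi_i,dY_t-g\,dt)$. Hence $\sum_iw_i\equiv1$, and $\ln w_i(1)\le0$. Put
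$$b_i=\int_{A_i}(f-\phi_i)^2,\qquad X_i=n\int_0^1\|\psi_i\|^2dt,\qquad M_i=\sqrt n\int_0^1(\psi_i,dW_t).$$
Since
$$(\psi_i,f-g)=\|\psi_i\|^2+(\psi_i,f-\phi_i)\ge\tfrac78\|\psi_i\|^2-2b_i,$$
integration of (5) gives
$$0\ge-\ln N+\tfrac38X_i-2nb_i+M_i.$$
The quadratic variation $X_i$ of $M_i$ is bounded, so $\mathcal E\exp\{-M_i/4-X_i/32\}=1$. It follows that $\mathcal E\exp\{X_i/16\}\le N^{1/4}e^{nb_i/2}$. By Jensen's inequality the same bound holds with $n\int_{A_i}(\hat g-\phi_i)^2$ in place of $X_i$. Markov's inequality and the union bound now show that, with probability at least $1-1/n$,
$$\int_{A_i}(\hat g-\phi_i)^2\le8b_i+C\sigma^2,\qquad i=1,\dots,N.\tag{6}$$
We work on this event.

$2^0$. We claim that for every nondegenerate simplex $S\subset Q$ and every $p\in\mathcal P_m$,
$$\|\hat g-p\|_S\le C\big(\|f-p\|_S+\sigma|S|^{-1/2}\big).\tag{7}$$
If $|S|<1/n$, this follows from $|\hat g-f|\le2$. If $\|p\|_S>2$, then
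$$\|\hat g-p\|_S\le\|p\|_S+1\le3(\|p\|_S-1)\le3\|f-p\|_S.$$
In the remaining case (3) holds, and some pair $(A_i,\phi_i)$ satisfies (4). Since $|f|\le1$, both $|f-[p]|$ and $|p-[p]|$ are at most $|f-p|$. Thus $b_i\le2\int_S(f-p)^2+C/n$, and (7) follows from (4), (6) and the triangle inequality.

$3^0$. Fix $x$, and take the level $\varepsilon$ with $\rho_f(x)<\varepsilon\le2\rho_f(x)$. There are a window $K$ for $x$ and $p\in\mathcal P_m$ such that
$$|K|>\sigma^2/\varepsilon^2,\qquad p(x)=f(x),\qquad\|f-p\|_K<\varepsilon.$$
Let $T$ be a simplex of maximal volume in $K$. Then $K$ lies in a translate of $-dT$, so $|T|\ge d^{-d}|K|$. The $d+1$ simplices spanned by $x$ and a facet of $T$ lie in $K$ and cover $T$. One of them, $S$, has $|S|\ge c_0|K|$, and (7) gives $\|\hat g-p\|_S\le C\varepsilon$.

Let $y$ be a multiple of $\varepsilon$ nearest to $f(x)$. If $\kappa$ is large enough, the simplex $S$ and the polynomial $p+y-f(x)$ show that $y$ is $\varepsilon$-good at $x$. Finally, $|y-f(x)|\le\varepsilon/2\le\rho_f(x)$. ∎

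From now on $\kappa$ has this value.

## 4 Length of the lists

**Theorem 2** *For every realization of the observations and every $s\in[0,1]$,*
$$\langle\#\mathcal L\rangle_s\le C(\ln n)^4\,\nu_{d+m}(n^{-m-1})^{-3/2}.$$

**Proof** $1^0$. We first pass from simplices to segments of unit size. Let $\mathcal G$ be the class of functions $G:\mathbf R^d\to[-1,1]$ which are constant on the cells of a rectangular grid with all sides at least $h$. For $G\in\mathcal G$, a level $\varepsilon$ and $y\in\varepsilon\mathbf Z$, let $H_y$ be the set of $a\in[0,1]^{d-1}$ for which there are $v\in[-1,1]^{d-1}$ and a univariate polynomial $q$ of degree at most $m$ with
$$q(0)=y,\qquad\int_{1/2}^1\big(G(t,a+tv)-q(t)\big)^2dt\le C_0^2\varepsilon^2.\tag{8}$$
The set $H_y$ is a projection of a Borel set, hence Lebesgue measurable. Note that (8) bounds the coefficients of $q$ by a constant. Put $\Lambda=\sup_{G,\varepsilon}\sum_y|H_y|$. We claim that, for a suitable constant $C_0\ge1$,
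$$\langle\#\mathcal L\rangle_s\le C(\ln n)^3\Lambda.\tag{9}$$

Let $y$ be $\varepsilon$-good at $x=(s,a)$, with $S$ and $p$ as in Definition 2. Let $x+u$ be uniformly distributed on the facet of $S$ opposite to $x$. Let $\theta\in[0,1]$ be independent of $u$, with density proportional to $\theta^{d-1}$. Then $x+\theta u$ is uniform on $S$. Since $|S|\ge c/n$, we have $P\{|u_1|<r_0\}\le2r_0/|S|\le1/4$ for some $r_0\ge c'/n$. By Markov's inequality there is therefore a vector $u$ with
$$|u_1|\ge c'/n,\qquad\int_{1/4}^1(\hat g-p)^2(x+\theta u)\,d\theta\le C\varepsilon^2.$$

Choose powers of two $r_1$ and $r$ with $r_1\le|u_1|<2r_1$ and $r/2<|u|_\infty\le r$. Choose a dyadic cube $a_0+[0,r]^{d-1}\subset[0,1]^{d-1}$ containing $a$. Extend $\hat g$ by zero and put
$$G(t,z)=\hat g(s\pm r_1t,\ a_0+rz),$$
with the sign of $u_1$. Then $G\in\mathcal G$. The substitution $\theta=tr_1/|u_1|$ shows that $(a-a_0)/r\in H_y$.

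For fixed $\varepsilon$, $r_1$, $r$ and sign, each of the $r^{1-d}$ cubes thus contributes at most $r^{d-1}\Lambda$ to $\langle\#\mathcal L\rangle_s$. There are at most $C(\ln n)^3$ choices of these parameters, and (9) follows.

$2^0$. The Kakeya problem enters through the following statement.

**Lemma 1** *Let $D\ge2$ and $R\ge1$. There are $c_1,C>0$, depending only on $D$ and $R$, with the following property. Let $0<h\le1/2$ and $\eta=c_1\nu_D(h)$. Let $E\subset\mathbf R^D$ be Borel and $H\subset[-R,R]^{D-1}$ be measurable. Suppose that for each $a\in H$ there is $v\in[-R,R]^{D-1}$ with*
$$|\{t\in[\tfrac12,1]:\ (t,a+tv)\notin E\}|\le\eta.$$
*Then $|H|\le C\ln(1/h)\,|E^h|/\nu_D(h)$.*

**Proof** We may assume that $|H|>0$ and $E\subset[\frac12,1]\times[-2R,2R]^{D-1}$. On this box the map $(t,z)\mapsto(1/t,z/t)$ is Lipschitz, so it takes $E$ to a set $F$ with $|F^h|\le C|E^h|$. It takes the segment attached to $a$ to
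$$\ell_a=\{(\tau,v+\tau a):\ 1\le\tau\le2\}.$$
This segment has slope $a$, and it lies in $F$ except for a part of length at most $C\eta$.

Take a maximal $2h$-separated subset of $\ell_a\setminus F^h$. The open $h$-balls around its points are disjoint and miss $F$, and each contains a piece of $\ell_a$ of length at least $h$. So there are at most $C\eta/h$ such points, and
$$|(\ell_a\setminus F^h)^h|\le C\eta h^{D-1}.\tag{10}$$

Let $\Gamma=h\mathbf Z^{D-1}\cap[-1,1]^{D-1}$. If $e$ is uniform on $[-R-1,R+1]^{D-1}$, a given point of $\Gamma$ lies in $H+e$ with probability $c|H|$. Hence $\Gamma$ is covered by some translates $H+e_1,\dots,H+e_J$ with $J\le C\ln(1/h)/|H|$.

For each point of $\Gamma$ fix one representation $a+e_j$ with $a\in H$, and apply to $\ell_a$ the shear $(\tau,z)\mapsto(\tau,z+\tau e_j)$. We obtain one segment of each slope in $\Gamma$. Let $B_0$ be their union. It is covered by $J$ sheared copies of $F^h$ and by $\#\Gamma\le Ch^{1-D}$ sheared sets $\ell_a\setminus F^h$. By (10),
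$$|B_0^h|\le C(J|E^h|+\eta).$$

The set $B_0^{Ch}$ contains a unit segment of every slope in $[-1,1]^{D-1}$. So $D$ copies of it, with permuted coordinates, form a Besicovitch set. Thus $\nu_D(h)\le C(J|E^h|+\eta)$. If $c_1$ is small, the last term is absorbed into the left side, and the lemma follows. □

We apply the lemma with $D=d+m$ and a sufficiently large constant $R$, decreasing $c_1$ so that $\eta\le1$. Put $\lambda=C_0\varepsilon\eta^{-1/2}$, so that $\lambda\ge\varepsilon\ge h$. By Chebyshev's inequality, (8) implies
$$|G(t,a+tv)-q(t)|\le\lambda\quad\text{for all }t\in[\tfrac12,1]\text{ outside a set of measure at most }\eta.\tag{11}$$

$3^0$. Let $m=0$. By (11), the lemma applies to $H_y$ and
$$E_y=\{z\in[-2,2]^d:\ |G(z)-y|\le\lambda\}.$$
An $h$-ball meets at most $3^d$ cells of the grid. Each point therefore belongs to at most $C\lambda/\varepsilon$ of the sets $E_y^h$, and $\sum_y|E_y^h|\le C\eta^{-1/2}$. Summing over $y$, we get
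$$\sum_y|H_y|\le C\ln(1/h)\,\nu_{d+m}(h)^{-3/2}.\tag{12}$$

$4^0$. Let $m\ge1$. We add $m$ variables so that the graphs of the polynomials become straight lines. For $w=(w_0,\dots,w_{m-1})$ put $\Psi(t,w)=\sum_jw_jt^j$, and let
$$H=\bigcup_y\ H_y\times[y,y+\varepsilon)\times[0,1]^{m-1}\ \subset\mathbf R^{d+m-1}.$$
Then $|H|=\varepsilon\sum_y|H_y|$.

Take a point $(a,w)$ of the $y$-th term, and let $v$ and $q(t)=\sum_jq_jt^j$ be as in (8). Put $v'_j=q_{j+1}-w_{j+1}$ for $0\le j<m$, where $w_m=0$. The vector $v'$ is bounded by a constant, and
$$\Psi(t,w+tv')=q(t)+w_0-y\qquad\text{for all }t.$$
By (11), outside a set of $t\in[\frac12,1]$ of measure at most $\eta$, the point $(t,a+tv,w+tv')$ lies in
$$E=\{(t,z,w)\in[-2R,2R]^{d+m}:\ |\Psi(t,w)-G(t,z)|\le\lambda+\varepsilon\}.$$
If all coordinates except $w_0$ are fixed, the section of $E^h$ is covered by $3^d$ intervals of length $C\lambda$. Hence $|E^h|\le C\lambda$, and Lemma 1 again gives (12).

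Since $\nu_{d+m}(h)\ge c\,\nu_{d+m}(n^{-m-1})$, the theorem follows from (9) and (12). ∎

Theorems 1 and 2 prove the upper bound in (2).

## 5 Arbitrary orders in the plane

For $d=2$ the extra variables can be avoided. A large family of lines in the plane has many crossings, and these force many of the polynomials $q$ to come from a single polynomial of two variables. We count crossings as Córdoba does [5], and we interpolate along lines in general position as in [4].

**Theorem 3** *Let $d=2$ and $m\ge0$. Then $\langle\#\mathcal L\rangle_s\le n^{o(1)}$, uniformly in $s$ and in the observations.*

**Proof** Fix $\gamma\in(0,1)$. In this proof constants may depend on $\gamma$. By (9) it suffices to show that $\Lambda\le Ch^{-2\gamma}$. Since trivially $\Lambda\le C/h$, we may assume that $h$ is small. Fix $G$ and $\varepsilon$, and put $\delta=h^2$.

$1^0$. In each $H_y$ choose a maximal $\delta$-separated subset, and attach to each of its points $a$ a pair $v,q$ satisfying (8). We get a finite family $\mathcal T$ of triples $\ell=(a,v,q_\ell)$, which we call *lines*, and
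$$\sum_y|H_y|\le2\delta\,\#\mathcal T.$$
Consider squares with axis-parallel sides of length $r\in[\delta,2]$ in the $(a,v)$-plane. Choose one which maximizes, within a factor 2, the number of lines in the square divided by $r^{1+\gamma}$. Let $\mathcal T_0$ be the set of its lines and $M=\#\mathcal T_0$. Then $\#\mathcal T\le CMr^{-1-\gamma}$. It is enough to prove
$$M\le Cr/\delta,\tag{13}$$
since then $\sum_y|H_y|\le Cr^{-\gamma}\le Ch^{-2\gamma}$.

Fix intervals $I_0,\dots,I_m\subset[\frac12,1]$ whose lengths and mutual distances are at least $c$. Call a line *accurate at $t$* if $|G(t,a+tv)-q_\ell(t)|\le C_1\varepsilon$. By (8) we can choose $C_1$ so that every line is accurate on at least half of every $I_j$.

$2^0$. Suppose $r\le h$. Choosing $t_j\in I_j$ independently at random, we find $t_0,\dots,t_m$ at all of which $2^{-m-1}M$ or more of the lines of $\mathcal T_0$ are simultaneously accurate. At each $t_j$ these lines visit at most three cells of the grid. So at least $6^{-m-1}M$ of them visit the same cells. By Lagrange interpolation their values $q_\ell(0)$ differ by at most $C\varepsilon$. Thus only $C$ values of $y$ occur among them. Each value accounts for at most $r/\delta+1$ lines, and (13) follows.

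$3^0$. From now on $r>h$. Put $\beta=\delta/r$, so that $\beta\le h\le\varepsilon$. Make the substitution $z\mapsto(z-a_0-tv_0)/r$, where $(a_0,v_0)$ is the lower left corner of the chosen square. The lines of $\mathcal T_0$ become $\ell(t)=a+tv$ with $a,v\in[0,1]$, and those with the same $y$ have $\beta$-separated values of $a$. We measure distances between lines by $\max\{|a-a'|,|v-v'|\}$. By the choice of the square,
$$\#\{\ell'\in\mathcal T_0:\ \operatorname{dist}(\ell,\ell')\le\theta\}\le C\theta^{1+\gamma}M,\qquad\theta\ge\beta.\tag{14}$$

After subdividing the grid, the new $z$-axis is partitioned, for each $t$, into intervals of lengths between $\beta$ and $2\beta$ on which $G$ is constant. Two lines *meet at $t$* if both are accurate at $t$ and lie in the same interval. In this case
$$|\ell(t)-\ell'(t)|\le2\beta,\qquad|q_\ell(t)-q_{\ell'}(t)|\le2C_1\varepsilon.\tag{15}$$
If two lines at distance $\theta\ge4\beta$ meet, their slopes differ by at least $\theta/2$. So two lines at distance $\theta$ meet on a set of $t$ of measure at most $C\beta/\max\{\theta,\beta\}$.

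$4^0$. We construct families $\mathcal T_0\supset\mathcal T_1\supset\dots\supset\mathcal T_{m+1}$ and lines $\ell_j\in\mathcal T_j$, $0\le j\le m$, with the following properties. We have $\#\mathcal T_j\ge\alpha_jM$, and every line of $\mathcal T_{j+1}$ meets $\ell_j$ at some $t\in I_j$ and differs from it in slope by at least $\theta_j/2$. Here $\alpha_j,\theta_j$ are positive constants and $\alpha_0=1$.

Suppose $\mathcal T_j$ is given. At each $t$ the lines occupy at most $C/\beta$ intervals. The Cauchy–Schwarz inequality gives
$$\sum_{\ell,\ell'\in\mathcal T_j}|\{t\in I_j:\ \ell,\ell'\text{ meet at }t\}|\ge c\beta\alpha_j^2M^2.$$
By (14) and summation over dyadic distances, the pairs at distance at most $\theta_j$ contribute at most $C\beta\theta_j^\gamma M^2$. Choose the constant $\theta_j$ so that this is at most half of the lower bound. Since $h$ is small, $\theta_j\ge4\beta$.

Each remaining pair contributes at most $C\beta/\theta_j$. So at least $c\theta_j\alpha_j^2M^2$ ordered pairs at distance greater than $\theta_j$ meet in $I_j$. Some $\ell_j\in\mathcal T_j$ has at least $c\theta_j\alpha_j^2M$ such partners, and we take them as $\mathcal T_{j+1}$.

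$5^0$. Next we construct polynomials $P_j(t,z)$, $0\le j\le m+1$, of total degree at most $m$ and with coefficients bounded by $C$, such that
$$|P_j(t,\ell_i(t))-q_{\ell_i}(t)|\le C\varepsilon,\qquad0\le t\le1,\quad i<j.\tag{16}$$
Together with (15) and $\beta\le\varepsilon$, this implies:

(∗) for every $\ell\in\mathcal T_j$ and every $i<j$, the polynomial $q_\ell(t)-P_j(t,\ell(t))$ is $O(\varepsilon)$ at the point of $I_i$ where $\ell$ meets $\ell_i$.

Start with $P_0=0$. Given $P_j$ with $j\le m$, divide with remainder:
$$q_{\ell_j}(t)-P_j(t,\ell_j(t))=U(t)\prod_{i<j}\big(\ell_j(t)-\ell_i(t)\big)+Z(t),\qquad\deg U\le m-j,\quad\deg Z<j.$$
The leading coefficient of the product is bounded away from zero, so $U$ has bounded coefficients. By (15), the $j$ roots of the product are within $C\beta$ of the meeting points in $I_0,\dots,I_{j-1}$. They are therefore separated by a constant, and by (∗) the left side is $O(\varepsilon)$ at each of them. Hence $|Z|\le C\varepsilon$ on $[0,1]$. The polynomial
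$$P_{j+1}(t,z)=P_j(t,z)+U(t)\prod_{i<j}\big(z-\ell_i(t)\big)$$
coincides with $P_j$ on the lines $\ell_i$, $i<j$, and satisfies (16) on $\ell_j$ as well.

$6^0$. Let $\ell\in\mathcal T_{m+1}$. By (∗), the polynomial $q_\ell(t)-P_{m+1}(t,\ell(t))$ of degree at most $m$ is $O(\varepsilon)$ at $m+1$ separated points. Consequently
$$|q_\ell(0)-P_{m+1}(0,a)|\le C\varepsilon.$$
When $a$ runs over an interval of length $\beta$, the value $P_{m+1}(0,a)$ changes by at most $C\varepsilon$. So only $C$ values of $y$ occur on such an interval, each for at most two lines. This gives $\alpha_{m+1}M\le C/\beta$, which is (13). ∎

## 6 Limits of performance

We now show that the Kakeya conjecture cannot be avoided by a better estimate. The lower bound asks for coverage only where the signal is exactly constant on a centered parallelepiped. It thus applies to every order, and also to the ideal risk defined as in [9], with centered windows and the uniform norm.

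**Theorem 4** *For all large $n$ there are $\varepsilon>0$ and a signal $f_0$ with the following property. Let $\mathcal C(x)$ be confidence sets, possibly randomized, such that $P_f\{f(x)\notin\mathcal C(x)\}\le1/n$ whenever $f$ is constant on a parallelepiped in $Q$ of volume $\sigma^2/\varepsilon^2$ centered at $x$. Then*
$$\mathcal E_{f_0}\langle|\mathcal C|\rangle_{1/2}\ge c\,\varepsilon\,\nu_d\big(n^{-1/(2d)}\big)^{-1/(2d+4)}.$$

We first put Besicovitch sets in a convenient form.

**Lemma 2** *For $0<\delta<1$ there is a map $b:[0,1)^{d-1}\to[0,1]^{d-1}$, constant on the cells of the grid $\delta\mathbf Z^{d-1}$, such that the set*
$$T=\{(\tau,b(\alpha)+\tau\alpha):\ |\tau|\le1,\ \alpha\in[0,1)^{d-1}\}$$
*satisfies $|T^\delta|\le C\nu_d(\delta)$.*

**Proof** Take a Besicovitch set whose $\delta$-neighborhood has volume at most $2\nu_d(\delta)$, and let $B$ be its dilation by $3\sqrt d$. For the lowest corner $\alpha$ of each cell, $B$ contains a segment of direction $(1,\alpha)$ whose first coordinate runs over an interval of length 3. An integer translate of this segment contains $\{(\tau,b+\tau\alpha):|\tau|\le1\}$ for some $b\in[0,1]^{d-1}$. Use this $b$ on the whole cell. Then
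$$T^\delta\subset(B^{C\delta}+\mathbf Z^d)\cap[-3,3]^d,$$
and the right side has volume at most $C|B^{C\delta}|\le C\nu_d(\delta)$. □

We extend $b$ periodically to $\mathbf R^{d-1}$.

**Proof of Theorem 4** Put $\delta=n^{-1/(2d)}$ and $\eta=\nu_d(\delta)^{1/(d+2)}$. There are compact Besicovitch sets of measure zero (see [6]), so $\eta\to0$. Also $\nu_d(\delta)\ge c\delta^{d-1}$, so $\eta\ge\delta$ for large $n$.

$1^0$. Take $b$ and $T$ from Lemma 2. For $a\in\mathbf R^{d-1}$ consider the parallelepiped
$$K_a=\{(\tfrac12+t,z):\ |t|\le\tfrac18,\ |z-a-tb(a/\eta)|_\infty\le\eta\delta\}.$$
It is centered at $(\frac12,a)$ and has volume $v_*=\frac14(2\eta\delta)^{d-1}$.

Let $T(\tau)$ be the section of $T^{d\delta}$ at first coordinate $\tau$. Write $a=\eta(k+\alpha)$ with $k\in\mathbf Z^{d-1}$ and $\alpha\in[0,1)^{d-1}$. At a point of $K_a$ with $|t|\ge\eta$ we have
$$\Big|\frac{z-\eta k}t-b(\alpha)-\frac\eta t\,\alpha\Big|_\infty\le\delta.$$
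Hence all of $K_a$, except a fraction $8\eta$, lies in the set
$$U=\{(\tfrac12+t,z):\ \eta\le|t|\le\tfrac18,\ z\in\eta\mathbf Z^{d-1}+t\,T(\eta/t)\}.$$
The section of $U$ at $t$ is periodic, with density $u(t)\le\eta^{1-d}|T(\eta/t)|$. Substituting $\tau=\eta/t$, we get
$$\int u(t)\,dt\le\eta^{-d}|T^{d\delta}|\le C\eta^{-d}\nu_d(\delta)=C\eta^2.\tag{17}$$

$2^0$. Let $L=\lfloor c_2\eta^{-1/2}\rfloor$, where $c_2\le1$ is a small constant. Let $e_1,\dots,e_L$ be independent and uniform on $[0,\eta)^{d-1}$. For $a\in[\frac14,\frac34]^{d-1}$ put
$$U_j=U+(0,e_j),\qquad K_{a,j}=K_{a-e_j}+(0,e_j).$$
The parallelepiped $K_{a,j}$ lies in $Q$ and is centered at $(\frac12,a)$.

Give a point the *color* $j$ if it belongs to $U_j$ and to no other $U_i$. Give the color 0 to all remaining points. Condition on $e_j$ and use (17) for each $i\ne j$. The expected fraction of $K_{a,j}$ which does not have color $j$ is then at most
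$$8\eta+CL\eta^2\le C_2\eta,$$
with $C_2$ independent of $c_2$. Call $(a,j)$ *regular* if this fraction is at most $2C_2\eta$. By Markov's inequality and Fubini's theorem, we can fix the shifts so that at least half of the pairs $(a,j)$, in measure, are regular.

$3^0$. Put $\varepsilon=\sigma v_*^{-1/2}$, and let $f_0$ be $\varepsilon$ times the color. From $\eta\ge\delta$ we get $\varepsilon\le2\delta\sqrt{\ln n}$ and $L\le\delta^{-1/2}$. So $(L+1)\varepsilon\le1$ for large $n$.

Let $(a,j)$ be regular, $x=(\frac12,a)$, and $|y-j\varepsilon|\le\varepsilon/4$. Let $f$ be the signal equal to $y$ on $K_{a,j}$ and to $f_0$ elsewhere. If $c_2$ is small, then
$$\|f-f_0\|^2\le v_*\varepsilon^2\big(\tfrac1{16}+2C_2\eta(L+1)^2\big)\le\sigma^2/2.$$
By assumption, $P_f\{y\notin\mathcal C(x)\}\le1/n$. The likelihood ratio $dP_{f_0}/dP_f$ has second moment $\exp\{n\|f-f_0\|^2\}\le n^{1/2}$ under $P_f$. The Cauchy–Schwarz inequality gives
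$$P_{f_0}\{y\notin\mathcal C(x)\}\le n^{-1/4}\le1/2.$$
The intervals of $y$ for different $j$ are disjoint. Integrating over $y$ and over the regular pairs, we obtain
$$\mathcal E_{f_0}\langle|\mathcal C|\rangle_{1/2}\ge cL\varepsilon\ge c\,\varepsilon\eta^{-1/2}.\qquad∎$$

The signals in Theorem 4 have $\rho_f(x)\le\varepsilon$. Hence
$$\mu_{d,m}(n)\ge c\,\nu_d\big(n^{-1/(2d)}\big)^{-1/(2d+4)},\tag{18}$$
and (1) gives the lower bound in (2). We arrive at the main result.

**Theorem 5** *For each $d\ge2$ the following statements are equivalent:*

(i) *the Kakeya conjecture $\mathbf K_d$;*

(ii) $\pi_{d,0}(n)=n^{o(1)}$;

(iii) $\mu_{d,0}(n)=n^{o(1)}$.

*For every order $m$, each of the statements $\pi_{d,m}(n)=n^{o(1)}$ and $\mu_{d,m}(n)=n^{o(1)}$ follows from $\mathbf K_{d+m}$ and implies $\mathbf K_d$.*

**Proof** By Theorems 1 and 2, $\mathbf K_{d+m}$ implies $\pi_{d,m}(n)=n^{o(1)}$. By (1), this implies $\mu_{d,m}(n)=n^{o(1)}$. By (18), the latter implies $\mathbf K_d$, since $n^{-1/(2d)}$ takes all small positive values. ∎

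The known Kakeya theorems are usually stated in terms of dimension. The following standard nesting argument converts them to our form.

**Lemma 3** *If every compact Besicovitch set in $\mathbf R^d$ has lower Minkowski dimension $d$, then $\mathbf K_d$ holds. In particular, full Hausdorff dimension suffices.*

**Proof** Suppose $\mathbf K_d$ fails. Then $\nu_d(\delta_k)\le\delta_k^\gamma$ for some $\gamma>0$ and some $\delta_k\to0$ with $1/\delta_k$ integers greater than 1. Put $r_0=1$ and $r_k=\delta_1\cdots\delta_k$. Passing to a subsequence, we may assume $\delta_k\le r_{k-1}$. Take $b_k,T_k$ from Lemma 2 for $\delta_k$, and set
$$b(\alpha)=\sum_kr_{k-1}b_k(\alpha/r_{k-1}).$$

On a cell of the grid $r_{k-1}\mathbf Z^{d-1}$ the first $k-1$ terms are constant, and the terms after the $k$-th sum to $O(r_k)$. Consider the segments $\{(\tau,b(\alpha)+\tau\alpha):|\tau|\le1\}$ with $\alpha$ in this cell. Their $r_k$-neighborhood lies in an affine image of $T_k^{C\delta_k}$ with determinant $r_{k-1}^{d-1}$. Summing over the cells of $[0,1)^{d-1}$, the $r_k$-neighborhood of the union of all the segments has volume at most $C\delta_k^\gamma\le Cr_k^{\gamma/2}$. Finitely many rotated copies of the closure of this union form a compact Besicovitch set of lower Minkowski dimension at most $d-\gamma/2$. □

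We use two published facts. First, $\nu_2(\delta)$ is of order $1/\ln(1/\delta)$ [5, 11]. Second, every compact Besicovitch set in $\mathbf R^3$ has Hausdorff dimension 3 [22, Theorem 1.1]. With (2), Theorems 1 and 3, and Lemma 3, they give the following unconditional statement.

**Corollary 1** *As $n\to\infty$,*
$$c(\ln n)^{1/16}\le\pi_{2,0}(n)\le C(\ln n)^{11/2},$$
$$c(\ln n)^{1/16}\le\pi_{2,m}(n)\le n^{o(1)}\quad\text{for every }m,$$
$$\pi_{3,0}(n)=n^{o(1)}.$$

The preprint [17] asserts that every Besicovitch set in $\mathbf R^4$ has Hausdorff dimension 4. Granting this, we also get $\pi_{3,1}(n)=n^{o(1)}$ and $\pi_{4,0}(n)=n^{o(1)}$.

**Remark 1** The conjecture remains necessary if the means over frames in Definition 1 are replaced by the mean over $Q$. More precisely, adaptation in this weaker sense is possible in all dimensions if and only if $\mathbf K_D$ holds for all $D$.

Sufficiency follows from Theorems 1 and 2. Conversely, suppose $\nu_D(\delta)\le\delta^\gamma$ along a sequence $\delta\to0$. A product of Besicovitch sets is a Besicovitch set, so $\nu_{kD}\le\nu_D^k$. Thus for some $d$ we have $\nu_d(\delta)\le\delta^2$ along the sequence.

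Repeat the proof of Theorem 4 with $n=\delta^{-2d}$ and $\eta=\delta^{1/(d+3)}$. Replace $U$ by the union of its translates along the first axis by the multiples of $\eta\delta$ in $[-\frac14,\frac14]$. The integral in (17) is now at most $C(\eta\delta)^{-1}\eta^{-d}\delta^2=C\eta^2$. Every $x=(s,a)\in[\frac14,\frac34]^d$ lies in one of the corresponding translates of $K_{a,j}$, which is then a window for $x$. Steps $2^0$ and $3^0$, applied to the pairs $(x,j)$, give
$$\mathcal E_{f_0}\int_Q|\mathcal C(x)|\,dx\ge c\,\varepsilon\eta^{-1/2}$$
for all confidence sets with the coverage required in Definition 1. Here $\eta^{-1/2}$ is a positive power of $n$.

## 7 Concluding remarks

- The estimate does not use any knowledge about Besicovitch sets. By Theorems 1, 2 and 5, if any list estimate of order zero is ideally adaptive in a given dimension, then so is the estimate of Section 3. By (18), any procedure with short confidence sets, however constructed, yields a lower bound for the volume of neighborhoods of Besicovitch sets.

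- Theorem 5 does not depend on the high confidence level. If coverage is required only with probability $1/2$, multiply $f_0$ and $y$ in the proof of Theorem 4 by $c/\sqrt{\ln n}$. The laws $P_f$ and $P_{f_0}$ are then within $1/4$ in total variation, and the bound loses only a factor of order $\sqrt{\ln n}$.

- For $d\ge3$ and $m\ge1$ there is a gap between the sufficient condition $\mathbf K_{d+m}$ and the necessary condition $\mathbf K_d$. Theorem 3 closes this gap in the plane. We do not know whether $\mathbf K_d$ suffices in general.

- The results concern lists and confidence sets. We claim nothing about the integrated risk of single-valued estimates. The exponents in (2) have not been optimized, and the dictionary, although of polynomial size, is too large for practical use.
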